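\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{\bf A short proof of consistency for differentially private estimation
in the generalized $\beta$-model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The noise that protects the edges of a network also limits how accurately a model
can be fitted to it. For the $\beta$-model with covariates, Yan (2023) quantified
this in a consistency theorem, with rates of about $n^{-1/2}$ for the degree
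parameter and $n^{-1}$ for the homophily parameter, by a two-stage
Newton--Kantorovich argument. We give a short, self-contained proof. After the
logistic function is continued linearly outside a window around the truth, the
estimating equations always have a solution. Three inequalities show that this
solution lies in the window and give both rates. No iteration, profiling or
approximate inverse is used. The resulting theorem allows covariates of any size.
It implies Yan's theorem under a normalization that is automatic for bounded
covariates, and also for arbitrary covariates if the neighborhoods in Yan's
definitions have fixed radii. An example shows that, with shrinking radii and
unbounded covariates, the statement can fail without this normalization.
\end{abstract}

\section{Introduction}

The edges of a social network often record relationships that the people involved
wish to keep confidential. Differential privacy [\cite{Dwork2006}] offers a formal
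guarantee, which a data holder can meet by publishing only noisy summary
statistics. The analyst then needs to know whether a network model can still be
estimated from them.

For the $\beta$-model, \cite{Chatterjee2011} proved uniform consistency of the
maximum likelihood estimator, and \cite{Karwa2016} obtained a private counterpart.
\cite{Graham2017} added edge covariates, so that the model has a degree parameter
$\beta\in\R^n$ and a homophily parameter $\gamma\in\R^p$. \cite{Yan2023} studied
the moment estimator in this model when the sufficient statistics carry Laplace
noise. The main result of that paper, its Theorem 1, says that the estimator exists
and bounds its errors in terms of the privacy level and the model parameters. The
limit distributions given there are built on this theorem.

The proof in \cite{Yan2023} follows the two-stage Newton method of \cite{Wang2022},
which \cite{Luo2023} also use for directed networks. The Newton--Kantorovich theorem
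is applied once to construct an implicit function
$\gamma\mapsto\widehat\beta_\gamma$, and again to the profiled equation for $\gamma$.
Checking its hypotheses takes seven lemmas, among them a Lipschitz bound for the
profiled Jacobian and a stochastic expansion of $\widehat\beta_\gamma$. It also takes
the main theorem of \cite{Hillar2012} on inverses of diagonally dominant matrices.
The non-private analyses of \cite{Graham2017} and \cite{Li2024} likewise profile out
$\beta$, by fixed point iterations, and work on compact parameter sets.

The purpose of this paper is to prove the consistency theorem directly. Our
contributions are the following. First, we handle $\beta$ and $\gamma$ together, by
three inequalities for the minimizer of one strongly convex function. The only
probabilistic tools are the inequalities of Markov and Hoeffding. Second, we replace
the theorem of \cite{Hillar2012} by an argument of a few lines, at the price of a
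larger constant. Third, we obtain conditions that do not depend on the unit in which
the covariates are measured. For bounded covariates they are weaker than those of
\cite{Yan2023}, and the bound for $\widehat\gamma$ is smaller. For unbounded
covariates the original statement needs a qualification, which we explain in
Section \ref{sec:scale}.

Several of the ingredients are known. Continuing a loss quadratically outside a
window, and checking afterwards that the minimizer lies inside, is a standard
truncation device. The closest use we know is by \cite{Han2026}, for uniform
consistency in the Bradley--Terry model. Bounding the second derivative of the
logistic function by the first is the self-concordance idea of \cite{Bach2010}.
Writing the degree equations as a linear system with averaged weights appears in
Section 2 of \cite{Hillar2012}, and our bound for $\widehat\gamma$ uses the classical
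efficient score. What we add is the way these estimates are combined, together with
the short proof of Lemma \ref{lem:max}.

Section \ref{sec:model} recalls the model and the privacy notion, and Section
\ref{sec:est} the estimator. Section \ref{sec:asym} states the results, and Section
\ref{sec:disc} discusses them. The proofs are in Section \ref{sec:app}.

\section{Model and differential privacy}
\label{sec:model}

The setting of this section and the next is that of \cite{Yan2023}.

\subsection{Generalized $\beta$-model}

Consider a simple undirected graph on $n\ge3$ nodes with edge indicators
$a_{ij}=a_{ji}$. Each pair carries a nonrandom covariate $z_{ij}=z_{ji}\in\R^p$,
where $p$ is fixed. Put $z_*=\max_{i<j}\|z_{ij}\|_\infty$ and
$\mu(x)=e^x/(1+e^x)$. The $a_{ij}$, $i<j$, are independent, with
\[
\P(a_{ij}=1)=\mu(\pi_{ij}),\qquad \pi_{ij}=\beta_i+\beta_j+z_{ij}^\top\gamma .
\]
True values are written $\beta^*$, $\gamma^*$ and $\pi_{ij}^*$. They may depend on
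$n$, as may $z_*$. The degrees $d_i=\sum_{j\ne i}a_{ij}$ and the vector
$y=\sum_{i<j}a_{ij}z_{ij}$ are jointly sufficient.

\subsection{Differential privacy}

A random output is $(k_n,\epsilon_n)$-edge differentially private if changing $k_n$
edges of the input multiplies the probability of any event by at most
$e^{\epsilon_n}$. These two numbers enter our analysis only through
\[
\sigma_n=k_n/\epsilon_n .
\]

\section{Releasing network statistics and estimation}
\label{sec:est}

\subsection{Releasing}

The published statistics are $\tilde d=d+\xi$ and $\tilde y=y+\eta$. The coordinates
of $\xi$ and $\eta$ are independent of each other and of the graph. Each $\xi_i$ is
discrete Laplace,
\[
\P(\xi_i=x)=\frac{1-\lambda}{1+\lambda}\lambda^{|x|},\quad x\in\mathbb Z,
\qquad \lambda=e^{-1/(4\sigma_n)},
\]
and each $\eta_t$ is centered Laplace with scale $2p\sigma_nz_*$. Hence, for $x\ge0$,
\begin{equation}\label{eq:noise}
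\P(|\xi_i|>x)\le2\lambda^{x},\qquad
\Var(\xi_i)=\frac{2\lambda}{(1-\lambda)^2}\le32\sigma_n^2,\qquad
\Var(\eta_t)=8p^2\sigma_n^2z_*^2 .
\end{equation}

\subsection{Estimation}

The private estimator $(\widehat\beta,\widehat\gamma)$ is defined by
\begin{equation}\label{eq:moment}
\sum_{j\ne i}\mu(\pi_{ij})=\tilde d_i\quad(i=1,\dots,n),\qquad
\sum_{i<j}\mu(\pi_{ij})z_{ij}=\tilde y .
\end{equation}
Let $x_{ij}\in\R^{n+p}$ be the vector such that
$x_{ij}^\top h=u_i+u_j+z_{ij}^\top v$ for all $h=(u,v)\in\R^n\times\R^p$, and let
\[
g=(\tilde d-\E d,\ \tilde y-\E y)=\sum_{i<j}(a_{ij}-\E a_{ij})x_{ij}+(\xi,\eta).
\]
In terms of the error $h=(\beta-\beta^*,\gamma-\gamma^*)$, the system
\eqref{eq:moment} reads
\begin{equation}\label{eq:error}
\sum_{i<j}\{\mu(\pi_{ij}^*+x_{ij}^\top h)-\mu(\pi_{ij}^*)\}\,x_{ij}=g .
\end{equation}

\section{Asymptotic properties}
\label{sec:asym}

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\preceq$ is
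the positive semidefinite order. We write $B(x,r)$ for the closed $\ell_\infty$-ball
with center $x$ and radius $r$. The Fisher information, split into blocks of sizes
$n$ and $p$, and its Schur complement are
\[
J(\beta,\gamma)=\sum_{i<j}\mu'(\pi_{ij})x_{ij}x_{ij}^\top
=\begin{pmatrix}V&U\\U^\top&D\end{pmatrix},\qquad
H(\beta,\gamma)=D-U^\top V^{-1}U .
\]
The block $V$ is positive definite, because for $u\in\R^n$
\begin{equation}\label{eq:id}
\sum_{i<j}(u_i+u_j)^2=(n-2)\|u\|_2^2+\Big(\sum_iu_i\Big)^2
\ge\frac n3\|u\|_2^2\ge\frac13\|u\|_1^2 .
\end{equation}
Without arguments, these matrices are evaluated at $(\beta^*,\gamma^*)$.

As in \cite{Yan2023}, take radii $\epsilon_{n1},\epsilon_{n2}>0$, define
\[
b_n=\sup_{\beta\in B(\beta^*,\epsilon_{n1}),\ \gamma\in B(\gamma^*,\epsilon_{n2})}
\ \max_{i<j}\frac1{\mu'(\pi_{ij})},
\]
and assume that $\rho_n$ is a number with
$\|H^{-1}(\beta,\gamma^*)\|_\infty\le\rho_n/n^2$ for all
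$\beta\in B(\beta^*,\epsilon_{n1})$. Our two theorems use these definitions only at
the true parameter, where they give
\begin{equation}\label{eq:truth}
\frac1{b_n}\le w_{ij}:=\mu'(\pi_{ij}^*)\le\frac14,\qquad
\|H^{-1}\|_\infty\le\frac{\rho_n}{n^2}.
\end{equation}
Since $V$ and $H$ are invertible, $J$ is positive definite, and $H^{-1}$ is the lower
right block of $J^{-1}$. From
$(H^{-1})_{11}\ge1/H_{11}\ge1/D_{11}\ge8/(nz_*)^2$ we get
\[
\kappa_n:=\rho_nz_*^2\ge8 .
\]

\subsection{Consistency}

Put
\[
\tilde\epsilon_n=1+4\sigma_n\sqrt{\frac{\log n}{n}},\qquad
\delta_n=b_n\tilde\epsilon_n\sqrt{\frac{\log n}{n}},\qquad
\Lambda_n=1+\frac{b_n\kappa_n\sigma_n^2}{n}.
\]
Up to a constant, $\Lambda_n$ bounds the factor by which the noise inflates the
covariance of the sufficient statistics.

The idea of the proof is as follows. We first bound the whole error in the norm
defined by $J$. This shows that the error in $\gamma$ is at most a linear noise term
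plus a small multiple of the largest error in the $\pi_{ij}$. A maximum principle
bounds that largest error in turn by $\delta_n$ and the error in $\gamma$.
Substituting one bound into the other gives both rates.

\begin{theorem}\label{thm:main}
If $\delta_n\to0$ and $b_n^2\kappa_n\Lambda_n=o(n)$, then with probability tending to
one \eqref{eq:moment} has a unique solution, and
\[
\|\widehat\beta-\beta^*\|_\infty=O_p(\delta_n),\qquad
\|\widehat\gamma-\gamma^*\|_\infty=O_p\Big(\delta_n\sqrt{\rho_n\Lambda_n/n}\Big).
\]
\end{theorem}

A comparison of rates then gives Theorem 1 of \cite{Yan2023}, whose hypotheses are
\eqref{eq:yan} and whose conclusion is \eqref{eq:rates} below.

\begin{theorem}\label{thm:yan}
Put $\tau_n=b_n^3(1+\sigma_n)+z_*/\sqrt{\log n}$ and suppose that
\begin{equation}\label{eq:yan}
b_n^2\tilde\epsilon_n=o\Big(\sqrt{\frac n{\log n}}\Big),\qquad
b_n^3\rho_n^2\tau_nz_*^2=o\Big(\frac n{\log n}\Big).
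\end{equation}
If $z_*$ is unbounded and $\epsilon_{n2}$ is not bounded away from zero, suppose also
that
\begin{equation}\label{eq:norm}
\liminf_{n\to\infty}\rho_nb_n^4\log n>0 .
\end{equation}
Then $(\widehat\beta,\widehat\gamma)$ exists with probability tending to one, and
\begin{equation}\label{eq:rates}
\begin{aligned}
\|\widehat\gamma-\gamma^*\|_\infty&=O_p\Big(\frac{\rho_n\tau_n\log n}{n}\Big)=o_p(1),\\
\|\widehat\beta-\beta^*\|_\infty&=O_p\Big(b_n\tilde\epsilon_n\sqrt{\frac{\log n}{n}}\Big)=o_p(1).
\end{aligned}
\end{equation}
\end{theorem}

\subsection{The scale of the covariates}
\label{sec:scale}

Condition \eqref{eq:norm} is not stated in \cite{Yan2023}. It holds automatically in
each of the following cases.
\begin{enumerate}
\item[(a)] $z_*=O(b_n^2\sqrt{\log n})$, because $\rho_n\ge8/z_*^2$. This includes the
covariates allowed in both corollaries of \cite{Yan2023}. It includes in particular
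bounded covariates, which are assumed by \cite{Wang2022} and used in the proof of
Lemma 9 of \cite{Yan2023}, where $z_*$ is absorbed into a constant.
\item[(b)] $\epsilon_{n2}$ is bounded away from zero, and $z_*$ is arbitrary. Moving a
suitable coordinate of $\gamma^*$ by $\pm\epsilon_{n2}$ makes some $|\pi_{ij}|$ at
least $\epsilon_{n2}z_*$. As $1/\mu'(x)\ge e^{|x|}$, this gives $z_*=O(\log b_n)$,
and (a) applies.
\item[(c)] $\rho_n$ is bounded away from zero, and $z_*$ and the radii are arbitrary.
\end{enumerate}
Outside these cases Theorem \ref{thm:main} still applies, but \eqref{eq:norm} cannot
be deleted from Theorem \ref{thm:yan}. The reason is that multiplying the covariates
by $L$ divides the error of $\widehat\gamma$ by $L$, whereas it divides $\rho_n$ by
$L^2$.

\begin{proposition}\label{prop:example}
Let $\epsilon_{n1}\le1$ and $\epsilon_{n2}=O(\sqrt{\log n/n})$. There is a sequence of
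models with $p=1$, $b_n=O(1)$, $z_*=(\log n)^4$ and $\rho_n\asymp z_*^{-2}$ for which
\eqref{eq:yan} holds and the rate for $\widehat\gamma$ in \eqref{eq:rates} fails.
\end{proposition}

\section{Summary and discussion}
\label{sec:disc}

We have derived existence, uniqueness and both convergence rates of the private
estimator from one convex minimization problem. The graph and the noise enter the
proof of Theorem \ref{thm:main} only through Lemma \ref{lem:score}. The theorem
therefore holds for any release mechanism for which $g$ is centered and satisfies
that lemma. We have not treated the limit distributions in Theorems 2 and 3 of
\cite{Yan2023}.

We do not claim that the dependence on $b_n$ is optimal. Without covariates or noise,
\cite{Vojnovic2026} show that the maximum likelihood estimator exists with high
probability for $b_n$ up to a small multiple of $n/\log n$. It would be interesting
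to know how much of this range remains in the present setting.

\section{Appendix}
\label{sec:app}

\subsection{Preliminaries}

Below, $C$ denotes constants that depend only on $p$. Write
$\|h\|_J^2=h^\top Jh=\sum_{i<j}w_{ij}(x_{ij}^\top h)^2$. For $t=1,\dots,p$, let $c_t$
be column $n+t$ of $J^{-1}$. Then, for every $h=(u,v)$,
\begin{equation}\label{eq:ct}
v_t=c_t^\top Jh,\qquad \|c_t\|_J^2=(H^{-1})_{tt}\le\rho_n/n^2 .
\end{equation}

The first lemma is the bound of \cite{Hillar2012} for diagonally balanced matrices,
with a larger constant.

\begin{lemma}\label{lem:max}
Let $\omega_{ij}=\omega_{ji}\ge m>0$, $u\in\R^n$ and
$f_i=\sum_{j\ne i}\omega_{ij}(u_i+u_j)$. Then $\|u\|_\infty\le4\|f\|_\infty/(mn)$.
\end{lemma}

\begin{proof}
By \eqref{eq:id},
\[
\frac m3\|u\|_1^2\le\sum_{i<j}\omega_{ij}(u_i+u_j)^2=u^\top f\le\|u\|_1\|f\|_\infty,
\]
so $m\|u\|_1\le3\|f\|_\infty$. Replacing $u$ by $-u$ if necessary, choose $i$ with
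$u_i=\|u\|_\infty$. Every $u_i+u_j$ is then nonnegative, and so
\[
\|f\|_\infty\ge m\sum_{j\ne i}(u_i+u_j)\ge mn\|u\|_\infty-m\|u\|_1
\ge mn\|u\|_\infty-3\|f\|_\infty .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:score}
{\rm(i)} With probability at least $1-4/n$,
$\max_{i\le n}|g_i|\le2\tilde\epsilon_n\sqrt{n\log n}$.

{\rm(ii)} $\Cov(g)\preceq C\Lambda_nJ$.
\end{lemma}

\begin{proof}
(i) Each $d_i$ is a sum of fewer than $n$ independent indicators, so
$\P(|d_i-\E d_i|>x)\le2e^{-2x^2/n}$ [\cite{Hoeffding1963}]. Take
$x=\sqrt{n\log n}$ here and $x=8\sigma_n\log n$ in \eqref{eq:noise}. Both
probabilities are at most $2/n^2$, and a union bound gives the claim.

(ii) Fix $h=(u,v)$. By \eqref{eq:ct} and the Cauchy--Schwarz inequality,
$n^2z_*^2\|v\|_1^2\le p^2\kappa_n\|h\|_J^2$. By \eqref{eq:id} and \eqref{eq:truth},
\[
\frac{n}{3b_n}\|u\|_2^2\le\sum_{i<j}w_{ij}(x_{ij}^\top h-z_{ij}^\top v)^2
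\le2\|h\|_J^2+n^2z_*^2\|v\|_1^2\le C\kappa_n\|h\|_J^2 .
\]
These two bounds and \eqref{eq:noise} give
\[
\Var(h^\top g)\le\|h\|_J^2+C\sigma_n^2\big(\|u\|_2^2+z_*^2\|v\|_1^2\big)
\le C\Lambda_n\|h\|_J^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\phi_{ij}(s)=\mu(\pi_{ij}^*+s)-\mu(\pi_{ij}^*)$ for $|s|\le1$, and continue
$\phi_{ij}$ by its tangent lines at $s=\pm1$. Since $|\mu''|\le\mu'$, the ratio
$\phi_{ij}'(s)/w_{ij}$ lies in $[e^{-r},e^r]$ with $r=\min(|s|,1)$. In particular it
is within $2|s|$ of one. Hence, for all real $s$,
\begin{equation}\label{eq:phi}
w_{ij}/3\le\phi_{ij}'(s)\le1/4,\qquad |\phi_{ij}(s)-w_{ij}s|\le w_{ij}s^2 .
\end{equation}
The function $h\mapsto\sum_{i<j}\int_0^{x_{ij}^\top h}\phi_{ij}(s)\,ds-g^\top h$ has
Hessian at least $J/3$ everywhere. It therefore has a unique minimizer $h=(u,v)$,
which satisfies
\begin{equation}\label{eq:trunc}
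\sum_{i<j}\phi_{ij}(\Delta_{ij})\,x_{ij}=g,\qquad\text{where }\Delta_{ij}=x_{ij}^\top h .
\end{equation}
Put $M=2\|u\|_\infty+z_*\|v\|_1$, so that $|\Delta_{ij}|\le M$. We draw three
inequalities from \eqref{eq:trunc}.

\medskip\noindent
\emph{Step 1: multiply by $h$.} By \eqref{eq:phi},
\[
\tfrac13\|h\|_J^2\le g^\top h\le(g^\top J^{-1}g)^{1/2}\|h\|_J .
\]
As $\E g=0$, Lemma \ref{lem:score}(ii) gives
$\E(g^\top J^{-1}g)=\mathrm{tr}\{J^{-1}\Cov(g)\}\le C\Lambda_n(n+p)$. By Markov's
inequality, $\|h\|_J=O_p(\sqrt{n\Lambda_n})$.

\medskip\noindent
\emph{Step 2: multiply by $c_t$.} By \eqref{eq:ct},
$v_t=\sum_{i<j}w_{ij}\Delta_{ij}\,c_t^\top x_{ij}$. So \eqref{eq:phi} and the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:rem}
|c_t^\top g-v_t|\le\sum_{i<j}w_{ij}\Delta_{ij}^2\,|c_t^\top x_{ij}|
\le M\|h\|_J\|c_t\|_J .
\end{equation}
Summing over $t$, we obtain
\begin{equation}\label{eq:v}
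\|v\|_1\le Y_n\,(n^{-1/2}+M),\qquad
Y_n:=\sum_{t=1}^p\big(\sqrt n\,|c_t^\top g|+\|h\|_J\|c_t\|_J\big).
\end{equation}
By Lemma \ref{lem:score}(ii) and \eqref{eq:ct},
$\E(c_t^\top g)^2\le C\Lambda_n\rho_n/n^2$. With Step 1 this shows that
$Y_n=O_p(\sqrt{\rho_n\Lambda_n/n})$.

\medskip\noindent
\emph{Step 3: read off the first $n$ rows.} By the mean value theorem and
\eqref{eq:phi}, $\phi_{ij}(\Delta_{ij})=\omega_{ij}\Delta_{ij}$ with
$1/(3b_n)\le\omega_{ij}=\omega_{ji}\le1/4$. Row $i\le n$ of \eqref{eq:trunc} becomes
\[
\sum_{j\ne i}\omega_{ij}(u_i+u_j)=g_i-\sum_{j\ne i}\omega_{ij}z_{ij}^\top v .
\]
On the event in Lemma \ref{lem:score}(i), Lemma \ref{lem:max} gives
$\|u\|_\infty\le24\delta_n+3b_nz_*\|v\|_1$. Together with \eqref{eq:v},
\begin{equation}\label{eq:M}
M\le48\delta_n+7b_nz_*\|v\|_1\le48\delta_n+7b_nz_*Y_n\,(n^{-1/2}+M).
\end{equation}

\medskip
By assumption, $b_nz_*Y_n=O_p(\sqrt{b_n^2\kappa_n\Lambda_n/n})=o_p(1)$. With
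probability tending to one we thus have $7b_nz_*Y_n\le1/2$, and \eqref{eq:M} yields
\[
M\le96\delta_n+n^{-1/2}\le97\delta_n\le1 .
\]
On this event every $|\Delta_{ij}|\le1$, so \eqref{eq:trunc} is \eqref{eq:error}, and
$(\beta^*+u,\gamma^*+v)$ solves \eqref{eq:moment}. There is no other solution, because
the left side of \eqref{eq:moment} is the gradient of
$\sum_{i<j}\log(1+e^{\pi_{ij}})$, which is strictly convex as the $x_{ij}$ span
$\R^{n+p}$. Finally, $\|u\|_\infty\le M=O_p(\delta_n)$, and \eqref{eq:v} gives
$\|v\|_1=O_p(\delta_n\sqrt{\rho_n\Lambda_n/n})$. \qed

\begin{remark}
The logarithm can be removed from the rate for $\widehat\gamma$. The last $p$
coordinates of $c_t$ have $\ell_1$-norm at most $\rho_n/n^2$, and the first $n$
coordinates of $Jc_t$ vanish. Lemma \ref{lem:max} therefore gives
$|c_t^\top x_{ij}|\le3b_nz_*\rho_n/n^2$, so the sum in \eqref{eq:rem} is at most
$3b_nz_*\rho_n\|h\|_J^2/n^2$. Under the conditions of Theorem \ref{thm:main} it
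follows that $\|\widehat\gamma-\gamma^*\|_\infty=O_p(b_nz_*\rho_n\Lambda_n/n)$. For
bounded $b_n$, $\rho_n$ and $z_*$ this is $O_p(1/n+\sigma_n^2/n^2)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:yan}}

By (a) and (b) of Section \ref{sec:scale}, condition \eqref{eq:norm} holds in every
case. The first part of \eqref{eq:yan} gives $\delta_n\to0$ and
$\sigma_n\log n/n\to0$, whence $\tilde\epsilon_n^2=O(1+\sigma_n)$. The second part
gives
\[
(\rho_nb_n^4\log n)\,b_n^2\kappa_n(1+\sigma_n)\le b_n^3\rho_n^2\tau_nz_*^2\log n=o(n),
\]
so $b_n^2\kappa_n(1+\sigma_n)=o(n)$. Consequently $\Lambda_n\le1+\sigma_n$ for large
$n$, and $b_n^2\kappa_n\Lambda_n=o(n)$. Theorem \ref{thm:main} now gives existence and
the rate for $\widehat\beta$. For $\widehat\gamma$, using \eqref{eq:norm} once more,
\[
\delta_n\sqrt{\frac{\rho_n\Lambda_n}{n}}
=O\Big(\frac{b_n(1+\sigma_n)\sqrt{\rho_n\log n}}{n}\Big)
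=O\Big(\frac{\rho_nb_n^3(1+\sigma_n)\log n}{n}\Big)
=O\Big(\frac{\rho_n\tau_n\log n}{n}\Big).
\]
The last quantity tends to zero by \eqref{eq:yan}, since $b_n^3\kappa_n\ge1$. \qed

\subsection{Proof of Proposition \ref{prop:example}}

Place $n=4q+1$ nodes on a cycle. Let $s_{ij}=1$ if $i$ and $j$ are at distance at most
$q$, and $s_{ij}=-1$ otherwise. Then $\sum_{j\ne i}s_{ij}=0$ for each $i$, so
\begin{equation}\label{eq:orth}
\sum_{i<j}s_{ij}(u_i+u_j)=0\qquad\text{for all }u\in\R^n .
\end{equation}
Take
\[
L=(\log n)^4,\quad z_{ij}=Ls_{ij},\quad\beta^*=0,\quad\gamma^*=1/L,\quad
\sigma_n=n/(\log n)^2 .
\]
Then $\pi_{ij}^*=s_{ij}$, and $b_n=O(1)$ because $L\epsilon_{n2}\to0$. For
$\beta\in B(\beta^*,\epsilon_{n1})$, the variational formula for a Schur complement
and \eqref{eq:orth} give
\[
H(\beta,\gamma^*)=\min_u\sum_{i<j}\mu'(\pi_{ij})(u_i+u_j+z_{ij})^2
\ge\binom n2\frac{L^2}{b_n}.
\]
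We may therefore take $\rho_n=3b_n/L^2$. Since $\tau_n\asymp\sigma_n$, both parts of
\eqref{eq:yan} hold, and $\rho_n\tau_n\log n/n\asymp(\log n)^{-9}$.

Theorem \ref{thm:main} applies, as $\delta_n\asymp1/\log n$, $\kappa_n=O(1)$ and
$\Lambda_n=o(n)$. In the notation of its proof, $\max|\Delta_{ij}|=o_p(1)$. The
function $\mu'$ is even and $\mu''$ is odd. So Taylor's formula and \eqref{eq:orth}
turn the last row of \eqref{eq:error} into
\begin{equation}\label{eq:bias}
\frac{g_{n+1}}L=\mu'(1)\binom n2L(\widehat\gamma-\gamma^*)
+\Big\{\frac{\mu''(1)}2+o_p(1)\Big\}\sum_{i<j}\Delta_{ij}^2 .
\end{equation}
The left side is centered with variance $O(n^2)$, so it is $O_p(n)$.

The other rows give $|g_i|\le\frac14\sum_{j\ne i}|\Delta_{ij}|$, and hence
$\sum_{i\le n}g_i^2\le\frac n8\sum_{i<j}\Delta_{ij}^2$. Now
$\P(|\xi_i|\ge\sigma_n)\to e^{-1/4}>1/2$, while $\max_i|d_i-\E d_i|=o_p(\sigma_n)$ by
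Hoeffding's inequality. With probability tending to one, at least $n/2$ of
$|g_1|,\dots,|g_n|$ therefore exceed $\sigma_n/2$, and then
$\sum_{i<j}\Delta_{ij}^2\ge\sigma_n^2$. Since $\mu''(1)\ne0$ and
$\sigma_n^2/n\to\infty$, equation \eqref{eq:bias} shows that, for some constant $c>0$,
\[
|\widehat\gamma-\gamma^*|\ge\frac{c\,\sigma_n^2}{n^2L}=c(\log n)^{-8}
\]
with probability tending to one. This is not $O_p((\log n)^{-9})$. \qed

\end{document}
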